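# LOCC Conversion of Antisymmetric and Werner States via Restricted Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LOCC conversion of mixed states that must pass through an entanglement storage of restricted size. For pure states, Kumagai and Hayashi showed that the storage need be no larger, to first order, than the entanglement cost of the output. We show that for mixed states the gap between these quantities is unbounded, even if most copies may be lost. The $d\times d$ antisymmetric state costs at most one ebit. Yet the least storage rate from which a fraction $t\in(0,1]$ of its copies can be recovered with vanishing error is $t\log(td)$, up to an additive error of at most $3/d$. We also prove a lower bound for every source and every target with negative swap expectation. It implies that Werner states with a fixed negative swap expectation need a storage rate of order $\log d$, for each fixed recovered fraction and each fixed positive fidelity. The lower bounds allow two-way communication and unlimited classical memory.

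## I. Introduction

How much quantum memory is needed to keep entanglement is a basic question of quantum information theory. Kumagai and Hayashi [1] posed it as a two-step conversion. Two parties map $n$ copies of a source state by LOCC into a storage of $sn$ qubits on each side. Later they map the stored state by LOCC to $tn$ copies of a target state. For a pure source $\psi$ and a pure target $\varphi$ with entanglement entropies $S_\psi$ and $S_\varphi$, they obtained the first-order rate region

$$t\le \frac{\min\{S_\psi,s\}}{S_\varphi} \tag{1}$$

and its second-order refinement. The region is attained by concentrating the source into ebits and diluting them afterwards [2]. They left the extension to mixed states open.

In (1), the source and the storage impose two separate constraints. Both have counterparts for mixed states at vanishing error. The rate $t$ cannot exceed the conversion rate without storage. Also, $s$ is at least $t$ times the entanglement cost $E_C$ of the target [3], because the stored state could be prepared by teleportation. We know of no stronger published lower bound on $s$ in this model. The purpose of this paper is to show how far these two constraints are from sufficient.

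Our main example is the antisymmetric state $\alpha_d$ on $\mathbb C^d\otimes\mathbb C^d$, taken as both source and target. It is a mixture of singlets, so $E_C(\alpha_d)\le1$. We prove that its least storage rate at vanishing error satisfies

$$\big|\,s-t\log(td)\,\big|\le \frac3d\qquad(0<t\le1). \tag{2}$$

Thus a state that can be prepared from one ebit takes about $\log d$ qubits to keep, which is the most that any state of this dimension can take. Giving up $99\%$ of the copies saves only about $\log 100$ qubits on each remaining copy when $d$ is large. The boundary in (2) is curved, unlike that of (1). Within the stated error, it is attained by projecting each copy onto a random subspace.

We then show that the logarithmic growth does not depend on exact antisymmetry. It holds for Werner states with any fixed negative swap expectation, including states of full rank.

The converse proofs track the squashed entanglement [4] and the dimension of the storage together. The source has little squashed entanglement, by a bound of Christandl, Schuch and Winter [5]. Antisymmetric correlations held in a small space, however, require much of it.

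The closest technical work is that of Lami [6]. He proved that squashed entanglement bounds PPT-distillable entanglement, and evaluated it for $\alpha_d$ with $d$ even. We use a form of his partial-transpose estimate and his device of differentiating an analytic function at the edge of a strip. Further ideas come from the proof of weak monotonicity by Lin, Kim and Hsieh [7], Kosaki's variational formula [8], and the monogamy argument of Koashi and Winter [9]. Related entropy inequalities for fermions without side information are due to Carlen, Lieb and Reuvers [10].

Section II states the two entropy inequalities that we need. Section III defines the conversion problem and reduces it to a single output pair. Section IV gives the results on rate regions, and Section V compares them with related problems. All proofs are collected in Section VI, and Section VII concludes.

## II. Entropy Inequalities for Antisymmetric Correlations

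All systems are finite-dimensional, and $\log$ has base $2$. We write $H(A|X)=H(AX)-H(X)$ for the conditional von Neumann entropy. For systems $A,B$ of equal dimension, $\mathsf S$ is the swap and $P_\pm=(I\pm\mathsf S)/2$. The system $R$ below is an arbitrary purifying system.

**Proposition 1.** Let $\psi$ be a pure state on $ABE_1E_2WR$ with $\mathsf S\psi=-\psi$. Then

$$H(A|E_1)+H(A|E_2)\ge2\log\big(1+2\cdot2^{-H(B|W)}\big). \tag{3}$$

The proof is in Subsection VI-B. A continuity argument extends (3) to nearly antisymmetric states, but its error grows with the dimension. The next inequality needs only a negative swap expectation, and no dimension appears in it.

**Proposition 2.** Let $\psi$ be a pure state on $ABE_1E_2W_1W_2R$ with $\langle\psi|\mathsf S|\psi\rangle\le-\mu<0$. Put $\varepsilon=H(A|E_1)+H(A|E_2)$. Then $\varepsilon>0$ and

$$\frac{H(B|W_1)+H(B|W_2)}2\ge\frac{\mu^2}{18}\log\frac2\varepsilon-9. \tag{4}$$

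The proof is in Subsection VI-C.

## III. Conversion of Mixed States via Restricted Storage

### A. Formulation

LOCC protocols have finitely many rounds and outcomes, with no bound on either number. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Following [1], let $F^{\mathcal Q}(\rho\to\omega|N)$ be the supremum of $F(\mathcal D\circ\mathcal E(\rho),\omega)$. Here $\mathcal E$ is an LOCC map into $(\mathbb C^2\otimes\mathbb C^2)^{\otimes N}$, and $\mathcal D$ is an LOCC map from that space to the space of $\omega$.

**Definition 3.** Let $0<\nu\le1$. A pair $(s,t)$ of positive rates is *$\nu$-achievable* for $\rho\to\omega$ if there are integers $N_n=sn+o(n)$ and $m_n=tn+o(n)$ such that

$$\liminf_{n\to\infty}F^{\mathcal Q}(\rho^{\otimes n}\to\omega^{\otimes m_n}|N_n)\ge\nu .$$

For $\omega=\rho$, the infimum of such $s$ is denoted by $s_\rho(t,\nu)$.

The case $\nu=1$ is that of vanishing error. Our converse proofs use only the bound on Bob's quantum memory. They remain valid if Alice's quantum memory and both classical memories are unlimited.

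### B. Known Properties

The squashed entanglement is $E_{\rm sq}(\rho)=\frac12\inf I(A:B|E)$, where the infimum is over extensions of $\rho_{AB}$. It is convex, additive on tensor products, and zero on separable states. It does not increase on average under a local instrument [4].

The antisymmetric state is $\alpha_d=P_-/\binom d2$, for $d\ge2$. By [5, Lemma 6],

$$E_{\rm sq}(\alpha_d)\le\log\frac{d+2}d\quad(d\text{ even}),\qquad E_{\rm sq}(\alpha_d)\le\frac12\log\frac{d+3}{d-1}\quad(d\text{ odd}). \tag{5}$$

Since $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, both cases give

$$E_{\rm sq}(\alpha_d)\le\frac{2\log e}d<\frac3d. \tag{6}$$

We also use the Alicki–Fannes theorem [11]: $H(A|X)$ is uniformly continuous in trace distance, with a modulus that depends only on $\dim A$.

### C. Reduction to One Output Pair

**Lemma 4.** Let $\rho$ be a bipartite state and $\omega$ a state on $\mathbb C^d\otimes\mathbb C^d$. Suppose that $(s,t)$ is $\nu$-achievable for $\rho\to\omega$. For every $\gamma>0$ there is a pure state $\psi$ on $ABE_1E_2W_1W_2R$, with $\dim A=\dim B=d$, such that

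$$\langle\psi|\mathsf S|\psi\rangle\le\operatorname{Tr}\omega\mathsf S+\gamma, \tag{7}$$

$$H(A|E_1)+H(A|E_2)\le\frac{2E_{\rm sq}(\rho)}{\nu^2t}+\gamma, \tag{8}$$

$$H(B|W_1)=H(B|W_2)\le\frac st+\gamma. \tag{9}$$

The proof is in Subsection VI-D.

## IV. First-Order Rate Regions

### A. Antisymmetric Case

The first result couples the two constraints that are separate in (1).

**Theorem 5.** Let $\rho$ be any bipartite state and $d\ge2$. If $(s,t)$ is $\nu$-achievable for $\rho\to\alpha_d$, then

$$t\log\big(1+2\cdot2^{-s/t}\big)\le\frac{E_{\rm sq}(\rho)}{\nu^2}. \tag{10}$$

The number $2^{s/t}$ is the local dimension of the storage per output copy. When the source is also $\alpha_d$ and the error vanishes, we determine its least value to within an interval of length $3$.

**Theorem 6.** Let $d\ge2$, $0<t\le1$ and $0<\nu\le1$. Then

$$\nu^2td-1\ \le\ 2^{\,s_{\alpha_d}(t,\nu)/t}\ \le\ 1+\lceil t(d-1)\rceil. \tag{11}$$

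In particular,

$$\big|\,s_{\alpha_d}(t,1)-t\log(td)\,\big|\le\frac3d. \tag{12}$$

If $d$ is even, then $s_{\alpha_d}(1,1)=\log d$.

Theorems 5 and 6 are proved in Subsections VI-E and VI-F.

### B. General Case

**Theorem 7.** Let $\rho$ be any bipartite state, and let $\omega$ be a state on $\mathbb C^d\otimes\mathbb C^d$ with $\operatorname{Tr}\omega\mathsf S\le-\mu<0$. If $(s,t)$ is $\nu$-achievable for $\rho\to\omega$, then $E_{\rm sq}(\rho)>0$ and

$$\frac st\ge\frac{\mu^2}{18}\log\frac{\nu^2t}{E_{\rm sq}(\rho)}-9. \tag{13}$$

Let $\omega_{d,\mu}$ be the Werner state, that is, the $U\otimes U$-invariant state with $\operatorname{Tr}\omega_{d,\mu}\mathsf S=-\mu$. It is entangled exactly when $\mu>0$ [12], and it has full rank when $|\mu|<1$.

**Corollary 8.** Let $d\ge2$ and $\mu,t,\nu\in(0,1]$. Then $E_C(\omega_{d,\mu})\le\mu$, whereas

$$\frac{\mu^2}{18}\log\frac{\nu^2td}3-9\ \le\ \frac{s_{\omega_{d,\mu}}(t,\nu)}t\ \le\ \log d .$$

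Hence the least storage rate is $\Theta(\log d)$ as $d\to\infty$ with $\mu,t,\nu$ fixed.

Theorem 7 and Corollary 8 are proved in Subsection VI-G. By choosing $\mu$ small and then $d$ large, we obtain full-rank states with arbitrarily small entanglement cost and arbitrarily large storage rate.

## V. Related Topics

### A. Admissible Rate Pairs

In [1], one rate pair dominates another if it has no more storage and no less output. It simulates the pairs obtained by scaling both rates down by a common factor. Under these relations, one admissible pair generates the whole region (1).

For mixed states, no bounded number of pairs suffices, even with time sharing. If $k$ pairs generated the vanishing-error region of $\alpha_d$, then $s_{\alpha_d}(t,1)-t\log d$ would be piecewise linear on $(0,1]$ with at most $k$ pieces. By (12), this function converges uniformly to the strictly convex function $t\log t$. Therefore $k$ must tend to infinity with $d$.

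### B. Compression with a Passive Partner

Mixed states are known to resist compression when the second system is a passive reference. The asymptotic rate was found by Khanian and Winter [13]. Wolff, Christandl, Durhuus, Hirche and Winter [14] gave strong single-copy obstructions, including ones that allow a free classical record. These results do not cover the present model. Here both parties act, they communicate without limit, and they may replace the input by newly prepared copies.

## VI. Proofs

### A. Lemmas for Propositions 1 and 2

Fix a pure state $\psi$ with marginals $\sigma_X$, and write $\langle M\rangle=\langle\psi|M|\psi\rangle$. Let $C$ and $X$ be disjoint subsystems. Take the Schmidt decomposition between $CX$ and its complement, and an orthonormal eigenbasis of $I_C\otimes\sigma_X$:

$$\psi=\sum_i\sqrt{p_i}\,|e_i\rangle|e_i'\rangle\quad(p_i>0),\qquad I_C\otimes\sigma_X=\sum_jq_j|f_j\rangle\langle f_j| .$$

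Put $|ji\rangle=|f_j\rangle|e_i'\rangle$, $\lambda_{ji}=q_j/p_i$ and $\beta_{ji}=\langle ji|\psi\rangle$. Then $\psi=\sum\beta_{ji}|ji\rangle$, and $\beta_{ji}=0$ whenever $q_j=0$. Define

$$K_{C|X}=\sum_{j,i}\frac{|ji\rangle\langle ji|}{1+\lambda_{ji}},\qquad N(x)=\operatorname{Tr}\big[(I_C\otimes\sigma_X)\,xx^\dagger\big],$$

where $x$ is an operator on $CX$.

We have $0\le K_{C|X}\le I$. The vector $\psi$ has no component with eigenvalue $0$ or $1$, so the expectations of logarithms below are finite. Since $\sum_j|\beta_{ji}|^2=p_i$ and $\sum_i|\beta_{ji}|^2=\langle f_j|\sigma_{CX}|f_j\rangle$,

$$H(C|X)=\sum|\beta_{ji}|^2\log\lambda_{ji}=\langle\log(I-K_{C|X})\rangle-\langle\log K_{C|X}\rangle. \tag{14}$$

**Lemma 9.**

(i) Every vector $\xi=\sum\xi_{ji}|ji\rangle$ equals $x\psi$ for some $x$ on $CX$ with $N(x)=\sum\lambda_{ji}|\xi_{ji}|^2$.

(ii) $K_{C|X}\le K_{C|XX'}$ for any further subsystem $X'$.

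(iii) Suppose that $\sum_{l\ne l'}\langle x_l\psi|x_{l'}\psi\rangle\le\sum_lN(x_l)$ for all operators $x_l$ on $CX_l$. Then $\sum_lK_{C|X_l}\le I$.

*Proof.* For (i), take $x=\sum\xi_{ji}p_i^{-1/2}|f_j\rangle\langle e_i|$.

Any other solution of $x\psi=\xi$ differs from this one by an operator that annihilates every $e_i$, and adding such an operator cannot decrease $N$. Maximizing over $\xi$ therefore gives, for every vector $\phi$,

$$\langle\phi|K_{C|X}|\phi\rangle=\max_x\big\{2\operatorname{Re}\langle\phi|x\psi\rangle-\|x\psi\|^2-N(x)\big\}.$$

A maximizer satisfies $x\psi=K_{C|X}\phi$ and $\|x\psi\|^2+N(x)=\langle\phi|K_{C|X}|\phi\rangle$. Replacing $x$ by $x\otimes I_{X'}$ changes neither $x\psi$ nor $N(x)$, which proves (ii).

For (iii), put $M=\sum_lK_{C|X_l}$ and let $x_l$ be the maximizers for a common $\phi$. Then

$$\|M\phi\|^2=\Big\|\sum_lx_l\psi\Big\|^2\le\sum_l\big(\|x_l\psi\|^2+N(x_l)\big)=\langle\phi|M|\phi\rangle .$$

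Thus $M^2\le M$, and so $M\le I$. ∎

The next lemma is a form of the partial-transpose estimate in [6]; see also [7].

**Lemma 10.** Let $C,X_1,X_2,Y$ be disjoint. Let $x$, $y$ and $Z$ act on $CX_1$, $CX_2$ and $CY$, respectively, and let $\Gamma$ be the transposition on $C$. Then

$$|\langle y\psi|Z|x\psi\rangle|\le\|Z^\Gamma\|\sqrt{N(x)N(y)}. \tag{15}$$

Moreover, $K_{C|X_1}+K_{C|X_2}\le I$.

*Proof.* Write $\psi=\sum_a|a\rangle_C\otimes\psi_a$, and let $x_{ai},y_{aj},Z_{ba}$ be the matrix blocks with respect to $C$. Blocks of $x$, $y$ and $Z$ act on disjoint systems. Put

$$u=\sum_{a,i,j}|a,i,j\rangle\otimes x_{ai}^\dagger\psi_j,\qquad v=\sum_{a,i,j}|a,i,j\rangle\otimes y_{aj}^\dagger\psi_i .$$

Then $\|u\|^2=N(x)$ and $\|v\|^2=N(y)$. Letting $Z^\Gamma$ act on the first register and on $Y$, we find

$$\langle u|Z^\Gamma|v\rangle=\sum\langle\psi_j|x_{ai}Z_{ba}y_{bj}^\dagger|\psi_i\rangle=\sum\langle y_{bj}\psi_j|Z_{ba}|x_{ai}\psi_i\rangle=\langle y\psi|Z|x\psi\rangle .$$

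This proves (15). The last claim follows by taking $Z=I$ and applying Lemma 9(iii). ∎

### B. Proof of Proposition 1

Write $\psi=\sum|a\rangle_A|b\rangle_B\otimes\psi_{ab}$, so that $\psi_{ab}=-\psi_{ba}$. Let $x,y,z$ act on $AE_1$, $AE_2$, $AW$. Consider the three vectors whose components, indexed by $(a,i,j,k)$, are

$$u_{aijk}=x_{ai}^\dagger\psi_{jk},\qquad v_{aijk}=y_{aj}^\dagger\psi_{ki},\qquad w_{aijk}=z_{ak}^\dagger\psi_{ij}.$$

Their squared norms are $N(x)$, $N(y)$ and $N(z)$. By antisymmetry,

$$\langle u|v\rangle=\sum_{a,k}\Big\langle\sum_jy_{aj}\psi_{jk}\,\Big|\,\sum_ix_{ai}\psi_{ki}\Big\rangle=-\langle y\psi|x\psi\rangle ,$$

and the same holds cyclically for the other two pairs. Hence $\|u+v+w\|^2\ge0$ is the hypothesis of Lemma 9(iii). With $K_1=K_{A|E_1}$, $K_2=K_{A|E_2}$ and $K_3=K_{A|W}$, we obtain

$$K_1+K_2+K_3\le I.$$

Put $g_l=2^{\langle\log K_l\rangle}>0$ and $r=g_2/(g_2+g_3)$. The logarithm is operator monotone and operator concave, so for $\delta>0$,

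$$\log(I-K_1+2\delta)\ge\log(K_2+K_3+2\delta)\ge r\log\frac{K_2+\delta}r+(1-r)\log\frac{K_3+\delta}{1-r}.$$

Taking expectations and letting $\delta\to0$ gives $\langle\log(I-K_1)\rangle\ge\log(g_2+g_3)$. By (14), and by permuting the indices,

$$2^{H(A|E_1)}\ge\frac{g_2+g_3}{g_1},\qquad2^{H(A|E_2)}\ge\frac{g_1+g_3}{g_2},\qquad2^{H(A|W)}\ge\frac{g_1+g_2}{g_3}.$$

Consequently,

$$2^{H(A|E_1)+H(A|E_2)}\ge\Big(1+\frac{g_3}{g_1}\Big)\Big(1+\frac{g_3}{g_2}\Big)\ge\Big(1+\frac{2g_3}{g_1+g_2}\Big)^2\ge\big(1+2\cdot2^{-H(A|W)}\big)^2 .$$

The middle step uses the convexity of $g\mapsto\log(1+g_3/g)$. Finally, $H(A|W)=H(B|W)$ by antisymmetry. ∎

### C. Proof of Proposition 2

In this subsection entropies, including $\varepsilon$, are in nats. Let $h$ be the left-hand side of (4), and put $W=W_1W_2$. Weak monotonicity gives $h\ge0$. We prove that $\varepsilon>0$ and

$$h\ge\frac{\mu^2}{18}\ln\frac1\varepsilon-6. \tag{16}$$

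This implies (4), because $\varepsilon$ is larger in bits than in nats and $6\log e+1/18<9$.

The first two steps turn a bound on $h$ into an observable with negative expectation and positive partial transpose. The third step shows that such an observable bounds $\varepsilon$ from below.

**1) A tail bound.** Put $K=K_{B|W}$ and $K_l=K_{B|W_l}$. Lemmas 9 and 10 give $K_l\le K$ and $K_1+K_2\le I$. Set

$$\theta=\exp\big(-9(h+4)/\mu^2\big)<\tfrac12 .$$

Let $\Pi$ be the spectral projection of $K$ for $[0,\theta]$, and let $p=\langle\Pi\rangle$. We claim that $p\le\mu^2/9$.

From $I-K_1\ge K_2$ and $I-K_1\ge I-K\ge\Pi/2$, we get

$$3(I-K_1)\ge K_2+\Pi. \tag{17}$$

For $r>0$, put $Q=(K_2+r)^{-1}$. The inversion formula for a sum, together with $\Pi Q\Pi\le I/r$, gives

$$Q-(K_2+\Pi+r)^{-1}=Q\Pi(I+\Pi Q\Pi)^{-1}\Pi Q\ge\frac r{1+r}\,Q\Pi Q. \tag{18}$$

Since $K_2\le K$, we have $\|\Pi K_2^{1/2}\|\le\sqrt\theta$. Also $\|K_2^{1/2}Q\|\le1/(2\sqrt r)$ and $rQ=I-K_2Q$. Therefore

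$$r^2\langle Q\Pi Q\rangle=\|\Pi\psi-\Pi K_2Q\psi\|^2\ge p-\sqrt{\theta/r}.$$

Integrate the expectation of (18) over $r\ge r_0$, where $0<r_0<\theta$, and drop the nonnegative part with $r<\theta$. This yields

$$\langle\ln(K_2+\Pi+r_0)\rangle-\langle\ln(K_2+r_0)\rangle\ge\int_\theta^\infty\frac{p-\sqrt{\theta/r}}{r(1+r)}\,dr\ge p\ln\frac1\theta-2 .$$

We apply (17) and operator monotonicity, and then let $r_0\to0$:

$$\langle\ln(I-K_1)\rangle-\langle\ln K_2\rangle\ge p\ln\frac1\theta-2-\ln3 .$$

The same holds with the indices exchanged. By (14), the two left-hand sides add up to $2h$. Hence $p\ln(1/\theta)\le h+4$, which is the claim.

**2) The observable.** The vector $(I-\Pi)\psi$ has only components with $\lambda_{ji}<1/\theta$. By Lemma 9(i), it equals $x\psi$ for an operator $x$ on $BW$ with

$$N(x)\le1/\theta,\qquad\|\psi-x\psi\|=\sqrt p\le\mu/3 .$$

Put $\delta=\mu/24$, and let $G$ be the spectral projection of $xx^\dagger$ for $[\delta^2,\infty)$. Then $\|(I-G)x\|\le\delta$ and $G\le xx^\dagger/\delta^2$. It follows that

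$$\|\psi-G\psi\|\le\frac\mu3+\delta,\qquad\langle\operatorname{Tr}_BG\rangle\le\frac1{\theta\delta^2}.$$

Put $\Lambda=1/(\theta\delta^4)$, and let $J$ be the spectral projection of $\operatorname{Tr}_BG$ for $[0,\Lambda]$. It acts on $W$, and Markov's inequality gives $\|\psi-J\psi\|\le\delta$.

The vector $\chi=JG\psi$ thus satisfies $\|\chi\|\le1$ and $\|\psi-\chi\|\le\mu/3+2\delta=5\mu/12$. Hence

$$\langle\chi|\mathsf S|\chi\rangle\le-\mu+2\|\psi-\chi\|\le-\mu/6 .$$

Define $O=\Lambda^{-1}GJ\,\mathsf S\,JG$. It is Hermitian, $\|O\|\le1$, and

$$\kappa:=-\langle O\rangle\ge\frac\mu{6\Lambda}=4\theta\delta^5. \tag{19}$$

Let $\Gamma$ be the transposition on $A$, and put $|\Omega\rangle=\sum_a|aa\rangle$. Since $\mathsf S^\Gamma=|\Omega\rangle\langle\Omega|$, we have $O^\Gamma=VV^\dagger$, where $V=\Lambda^{-1/2}GJ(|\Omega\rangle\otimes I_W)$. Moreover, $V^\dagger V=\Lambda^{-1}J(\operatorname{Tr}_BG)J\le I$. Therefore

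$$0\le O^\Gamma\le I. \tag{20}$$

**3) A lower bound on $\varepsilon$.** For $l=1,2$, use the notation of Subsection VI-A for the pair $(A,E_l)$, and define

$$\xi_l(z)=\sum_{\beta_{ji}\ne0}\lambda_{ji}^{-z/2}\beta_{ji}|ji\rangle .$$

If $\operatorname{Re}z=0$, this is a unit vector. If $\operatorname{Re}z=1$, Lemma 9(i) shows that it equals $x_l\psi$ for an operator $x_l$ on $AE_l$ with $N(x_l)=1$.

The map $z(w)=\frac4\pi\arctan w$ sends the half-disc $\{|w|<1,\ \operatorname{Re}w>0\}$ onto the strip $0<\operatorname{Re}z<1$. It sends the diameter to $\operatorname{Re}z=0$ and the arc to $\operatorname{Re}z=1$. With $c=\kappa/2$, set

$$g(w)=\big\langle\xi_2\big(\overline{z(w)}\big)\big|\,I-cwO\,\big|\xi_1\big(z(w)\big)\big\rangle .$$

This function is bounded and holomorphic on the half-disc. It is continuous up to the boundary except possibly at $\pm i$, and it is holomorphic near $0$.

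On the diameter, $w$ is imaginary and $O$ is a Hermitian contraction, so $|g(w)|\le\sqrt{1+c^2|w|^2}$. On the arc, (15), (20) and $\operatorname{Re}w\ge0$ give $|g(w)|\le\|I-cwO^\Gamma\|\le\sqrt{1+c^2}$. On both parts of the boundary, $|w|^2\le\operatorname{Re}(2w-w^2)$. Hence

$$\operatorname{Re}g(w)\le1+\frac{c^2}2\operatorname{Re}(2w-w^2)$$

on the boundary apart from $\pm i$. The maximum principle for bounded harmonic functions permits finitely many exceptional boundary points, so the inequality also holds inside.

Both sides equal $1$ at $w=0$. Differentiating along the positive real axis gives $\operatorname{Re}g'(0)\le c^2$. By (14), $g'(0)=c\kappa-2\varepsilon/\pi$. Together with (19), this gives

$$\varepsilon\ge\frac{\pi\kappa^2}8\ge\theta^2\delta^{10}>0 .$$

Thus $\ln(1/\varepsilon)\le18(h+4)/\mu^2+10\ln(24/\mu)$. Since $\frac59\mu^2\ln(24/\mu)\le\frac59\ln24<2$ for $0<\mu\le1$, we obtain (16). ∎

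### D. Proof of Lemma 4

Choose protocols with $m=m_n$ output pairs and fidelity at least $\nu-o(1)$. Fix $\delta>0$, and put $\eta=\operatorname{Tr}\omega P_+$.

**1) Testing a small sample.** We append an LOCC test to the protocol. A similar use of testing appears in [15].

On one pair, both parties apply the same random unitary from a finite unitary $2$-design and measure in the standard basis. Call equal outcomes a click. The POVM element for a click is the twirl of $\sum_a|aa\rangle\langle aa|$, which is $\frac2{d+1}P_+$. The parties do this independently on $\ell=\lceil\sqrt m\rceil$ pairs chosen uniformly at random. They accept if

$$\hat f:=\frac{d+1}{2\ell}\,\#\{\text{clicks}\}\le\eta+2\delta .$$

Consider the joint law of the clicks and of measurements $\{P_+,P_-\}$ on the untested pairs. The same law arises if we first measure $\{P_+,P_-\}$ on all $m$ pairs, and then let each tested pair with outcome $+$ click independently with probability $2/(d+1)$. Let $f$ be the fraction of outcomes $+$ in this description.

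Given all $m$ outcomes, $\hat f$ has mean $f$ and variance $O(1/\ell)$. Hence $\Pr(|\hat f-f|>\delta)\to0$. In the state $\omega^{\otimes m}$, the event $f\le\eta+\delta$ has probability tending to $1$. By monotonicity of the fidelity, it has probability at least $\nu^2-o(1)$ in the actual output. Therefore

$$\Pr(\text{accept})\ge\nu^2-o(1),\qquad\Pr(\text{accept},\ f>\eta+3\delta)\to0 .$$

Recall that $\mathsf S=2P_+-I$. Conditioned on acceptance, the average swap expectation of the $m'=m-\ell$ untested pairs is at most

$$\operatorname{Tr}\omega\mathsf S+6\delta+o(1). \tag{21}$$

**2) Conditioning on the full record.** The encoder, the decoder and the test form a finite sequence of local instruments. Refine each one so that it records which Kraus operator occurred, also when a system is discarded. Let $k$ be the full record, $p_k$ its probability, and $\sigma_k$ the resulting state of the untested pairs.

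The state $\sigma_k$ is proportional to $(a_k\otimes b_k)\rho^{\otimes n}(a_k\otimes b_k)^\dagger$, and $b_k$ factors through Bob's storage. Hence $\operatorname{rank}b_k\le2^{N_n}$ and

$$H(B^{m'})_{\sigma_k}\le N_n. \tag{22}$$

Monotonicity and additivity give $\sum_kp_kE_{\rm sq}(\sigma_k)\le nE_{\rm sq}(\rho)$. Let $p_k'$ be the distribution of $k$ conditioned on acceptance. Since squashed entanglement is nonnegative,

$$\sum_kp_k'E_{\rm sq}(\sigma_k)\le\frac{nE_{\rm sq}(\rho)}{\nu^2-o(1)}. \tag{23}$$

**3) Selecting one pair.** For each $k$, choose an extension of $\sigma_k$ to a system $G_1$ with conditional mutual information at most $2E_{\rm sq}(\sigma_k)+1$. Purify it with a system $G_2$. By purity,

$$H(A^{m'}|G_1)+H(A^{m'}|G_2)=I(A^{m'}:B^{m'}|G_1)\le2E_{\rm sq}(\sigma_k)+1. \tag{24}$$

For $1\le i\le m'$, define the disjoint systems

$$A=A_i,\quad B=B_i,\quad E_1=G_1A_{<i},\quad E_2=G_2A_{>i},\quad W_1=B_{<i},\quad W_2=B_{>i}.$$

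By the chain rule, the sum over $i$ of $H(A|E_1)+H(A|E_2)$ is the left-hand side of (24). The sums of $H(B|W_1)$ and of $H(B|W_2)$ both equal $H(B^{m'})$.

Embed the side systems in spaces independent of $(k,i)$, and mix these states with weights $p_k'/m'$. Give a classical copy of $(k,i)$ to each of $E_1,E_2,W_1,W_2$, and purify the mixture with $R$. Each of the four conditional entropies is now the average of its values over $(k,i)$. Since $m'=tn+o(n)$, the bounds (21)–(24) give (7)–(9) for $6\delta<\gamma$ and large $n$. ∎

### E. Proof of Theorem 5

Apply Lemma 4 with $\omega=\alpha_d$ and $\gamma<1$. By (7), $\langle P_+\rangle\le\gamma/2$. The antisymmetric vector $\psi'=P_-\psi/\|P_-\psi\|$ is therefore within trace distance $\sqrt{\gamma/2}$ of $\psi$.

By the Alicki–Fannes theorem, passing to $\psi'$ changes the entropies in (8) and (9) by amounts that tend to $0$ with $\gamma$, uniformly in the dimensions of the side systems. Apply Proposition 1 to $\psi'$ with $W=W_1$, and let $\gamma\to0$. This gives (10). ∎

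### F. Proof of Theorem 6

**1) Direct part.** Put $D=1+\lceil t(d-1)\rceil$, so that $2\le D\le d$. For a $D$-element subset $T$ of $\{1,\dots,d\}$, let $\Pi_T$ project onto the corresponding basis vectors.

On each copy, Alice measures with the Kraus operators $\binom{d-1}{D-1}^{-1/2}\Pi_T$ and announces $T$. Bob measures $\{\Pi_T,I-\Pi_T\}$, and the first outcome counts as a success. The case $D=2$ is the known distillation of $\alpha_d$ by two-dimensional projections; see, for example, [16]. The probability of success is

$$\frac{\binom dD}{\binom{d-1}{D-1}}\cdot\frac{\binom D2}{\binom d2}=\frac{D-1}{d-1}\ge t .$$

After a success, both parties relabel $T$ as $\{1,\dots,D\}$ and hold exactly $\alpha_D$. With probability tending to $1$ there are at least $m_n=\lfloor tn-n^{2/3}\rfloor$ successes. The parties store the first $m_n$ of them in $\lceil m_n\log D\rceil$ qubits each. If there are fewer successes, they store a fixed product state.

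To decode a pair, Alice draws a new uniformly random $D$-element subset and announces it. Both parties embed $\mathbb C^D$ into the corresponding subspace. The result is the uniform mixture of the singlets $(|ab\rangle-|ba\rangle)/\sqrt2$ with $a<b$, which is $\alpha_d$. Thus $(t\log D,t)$ is $1$-achievable, and no classical data are kept between the two steps.

**2) Converse part.** Let $(s,t)$ be $\nu$-achievable, and put $M=2^{s/t}$. We use $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$. Theorem 5 and (6) give

$$\frac{2t}{M+1}\le t\ln\Big(1+\frac2M\Big)\le\frac2{\nu^2d}.$$

Hence $M\ge\nu^2td-1$, which completes the proof of (11).

**3) Consequences.** Write $s^*=s_{\alpha_d}(t,1)$. Since $D\le td+2$,

$$s^*-t\log(td)\le t\log\Big(1+\frac2{td}\Big)\le\frac{2\log e}d .$$

If $td\ge2$, the lower bound in (11) gives

$$t\log(td)-s^*\le t\log\frac{td}{td-1}\le\frac{t\log e}{td-1}\le\frac{2\log e}d .$$

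If $td<2$, then $t\log(td)-s^*\le t<2/d$. This proves (12).

For even $d$ and $t=\nu=1$, (5) and (10) give $1+2\cdot2^{-s}\le1+2/d$, that is, $s\ge\log d$. This matches the direct part. ∎

### G. Proofs of Theorem 7 and Corollary 8

Take $0<\gamma<\mu$. Apply Proposition 2 to the state from Lemma 4, with $\mu-\gamma$ in place of $\mu$:

$$\frac st+\gamma\ge\frac{(\mu-\gamma)^2}{18}\log\frac2{2E_{\rm sq}(\rho)/(\nu^2t)+\gamma}-9 .$$

Let $\gamma\to0$. If $E_{\rm sq}(\rho)=0$, the right-hand side diverges, which is impossible. Otherwise we obtain (13).

For the corollary, write $\omega_{d,\mu}=\mu\alpha_d+(1-\mu)\omega_{d,0}$, where $\omega_{d,0}$ is separable. This is a mixture of singlets, of total weight $\mu$, and product states. Its entanglement of formation, and hence its entanglement cost [3], is at most $\mu$.

Convexity and (6) give $E_{\rm sq}(\omega_{d,\mu})<3/d$, so Theorem 7 yields the lower bound. Storing $\lfloor tn\rfloor$ copies unchanged yields the upper bound. ∎

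## VII. Conclusion

For mixed states, the storage needed in LOCC conversion is not controlled by the entanglement cost. A small storage can deliver many antisymmetric pairs only if the source has enough squashed entanglement. For the antisymmetric source, this constraint determines the vanishing-error storage rate for all $0<t\le1$ to within $3/d$. A weaker form of it gives the order $\log d$ for Werner states with fixed negative swap expectation.

Three points remain open. We have not shown that the factor $\nu^2$ in (11) can be removed, so we do not claim that the region is independent of the fidelity. We have not determined the coefficient of $\log d$ for Werner states with $\mu<1$; our bounds place it between $\mu^2/18$ and $1$ per recovered copy. Finally, our results are of first order. For even $d$, the exactly known boundary point $(s,t)=(\log d,1)$ at vanishing error is a natural place to seek a second-order analysis like that of [1].

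## References

[1] W. Kumagai and M. Hayashi, "Random number conversion and LOCC conversion via restricted storage," arXiv:1401.3781.

[2] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, "Concentrating partial entanglement by local operations," *Phys. Rev. A* 53, 2046 (1996).

[3] P. Hayden, M. Horodecki, and B. M. Terhal, "The asymptotic entanglement cost of preparing a quantum state," *J. Phys. A* 34, 6891 (2001).

[4] M. Christandl and A. Winter, "'Squashed entanglement': An additive entanglement measure," *J. Math. Phys.* 45, 829 (2004).

[5] M. Christandl, N. Schuch, and A. Winter, "Entanglement of the antisymmetric state," *Commun. Math. Phys.* 311, 397 (2012).

[6] L. Lami, "On PPT entanglement distillation," arXiv:2610.12454.

[7] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," *Lett. Math. Phys.* 113, 68 (2023).

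[8] H. Kosaki, "Relative entropy of states: a variational expression," *J. Operator Theory* 16, 335 (1986).

[9] M. Koashi and A. Winter, "Monogamy of quantum entanglement and other correlations," *Phys. Rev. A* 69, 022309 (2004).

[10] E. A. Carlen, E. H. Lieb, and R. Reuvers, "Entropy and entanglement bounds for reduced density matrices of fermionic states," *Commun. Math. Phys.* 344, 655 (2016).

[11] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A* 37, L55 (2004).

[12] R. F. Werner, "Quantum states with Einstein-Podolsky-Rosen correlations admitting a hidden-variable model," *Phys. Rev. A* 40, 4277 (1989).

[13] Z. B. Khanian and A. Winter, "General mixed-state quantum data compression with and without entanglement assistance," *IEEE Trans. Inf. Theory* 68, 3130 (2022).

[14] L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and A. Winter, "Incompressible quantum information," arXiv:2611.28361.

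[15] L. Schmitt, "A marginal bound on entanglement cost and classical capacity," arXiv:2612.24962.

[16] X. Qiu, Y. Han, and J. Gu, "Separating squashed entanglement from conditional entanglement of mutual information," arXiv:2612.39274.
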